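# A Short Proof of the Holiday–Hart Expansion for Kernel Estimators of Derivatives from Repeated Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ uncorrelated subjects are observed at the same $n$ points of $[0,1]$, with gaps of order $1/n$ and stationary within-subject errors. Holiday and Hart (1987) expanded the mean squared error of the Gasser–Müller estimator of the $p$th derivative of the regression function at an interior point, to any order that the smoothness of the regression and correlation functions allows. This note derives their theorem, under their kernel conditions and with the same remainders, from one elementary inequality. The inequality gives both the bias and the variance, whether the correlation function is peaked or smooth at the origin. No preliminary approximation by a continuous-time model is needed, and the Lipschitz condition on the correlation function can be dropped.

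## 1. Introduction

To estimate a derivative of a growth curve $g$, one may smooth the average response with a kernel and differentiate the result. The setting is the model

$$
Y_k(x_i)=g(x_i)+e_k(x_i),\qquad k=1,\dots,m,\quad i=1,\dots,n,
$$

$$
E[e_k(x_i)]=0,\qquad \operatorname{cov}[e_k(x_i),e_l(x_j)]=\delta_{kl}\,\sigma^2\gamma(x_i-x_j). \tag{1.1}
$$

Here $\delta_{kl}$ is the Kronecker delta and $\gamma$ is a *correlation function*: real, even, positive definite and continuous at 0, with $|\gamma|\le\gamma(0)=1$. The design points are fixed and ordered in $[0,1]$. Put $x_0=0$, $x_{n+1}=1$, and

$$
\Delta_n=\max_{1\le i\le n+1}(x_i-x_{i-1}).
$$

Let $A_i=[s_{i-1},s_i]$, where $s_0=0$, $s_n=1$, and $x_i\le s_i\le x_{i+1}$. For a kernel $K$, let $K_j$ equal $K^{(j)}$ on $[-1,1]$ and zero elsewhere. The Gasser–Müller (GM) estimator of $g^{(p)}(x)$ with bandwidth $h$ is

$$
g_n^{(p)}(x)=\frac1{h^{p+1}}\sum_{i=1}^n\bar Y(x_i)\int_{A_i}K_p\Big(\frac{x-u}{h}\Big)\,du,
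\qquad \bar Y(x_i)=\frac1m\sum_{k=1}^mY_k(x_i). \tag{1.2}
$$

Integrals without limits are over $[-1,1]$, and $\mu_j=\int u^jK(u)\,du$.

The aim is a short, self-contained proof of the expansion of the mean squared error (MSE) of (1.2) due to Holiday and Hart (1987). Section 2 states their theorem and reviews related work. The proof is in Sections 3 and 4, and Section 5 evaluates the constants for $p=1$ and $p=2$.

## 2. Earlier and Recent Developments

Gasser and Müller (1984) studied (1.2) with uncorrelated errors, and Hart and Wehrly (1986) treated model (1.1) for $p=0$. The result for arbitrary $p$ is Theorem (4.3) of Holiday and Hart.

**Theorem (2.1) — Holiday and Hart (1987).** Fix $x\in(0,1)$ and integers $p\ge0$, $q\ge1$, $r\ge p+2$. In model (1.1), assume the following.

- **(A)** The correlation function $\gamma$ is Lipschitz continuous and satisfies one of two conditions.
  - *Peaked case:* $\gamma$ has $q$ continuous derivatives in a deleted neighborhood of 0, and $\gamma^{(j)}(0\pm)$ exist for $j\le q+1$.
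  - *Smooth case:* $\gamma$ has $q$ continuous derivatives in a neighborhood of 0, and $\gamma^{(q+1)}$ exists.
- **(B)** $g$ has $r-1$ continuous derivatives on $[0,1]$, and $g^{(r)}$ exists.
- **(C)** $K$ is even, $\int K=1$, the functions $K_0,\dots,K_p$ exist and are bounded, and $K_j(\pm1)=0$ for $j<p$.
- **(D)** $\Delta_n=O(1/n)$.

Then, as $h\to0$,

$$
\operatorname{MSE}[g_n^{(p)}(x)]=\frac{\sigma^2}{m}\big[S_0+S_1+o(h^{q+1-2p})\big]+O\Big(\frac1{mnh^{2p}}\Big)+\Big[B+o(h^{r-p})+O\Big(\frac1{nh^p}\Big)\Big]^2, \tag{2.1}
$$

where

$$
S_0=\sum_{\substack{0\le j\le q+1\\ j\text{ even}}}\frac{\gamma^{(j)}(0+)}{j!}\,C(j,p)\,h^{j-2p},\qquad
S_1=\sum_{\substack{0\le j\le q+1\\ j\text{ odd}}}\frac{\gamma^{(j)}(0+)}{j!}\,D(j,p)\,h^{j-2p},
$$

$$
C(j,p)=\iint(s-t)^jK_p(s)K_p(t)\,ds\,dt,
$$

$$
D(j,p)=\Big(\iint_{s>t}-\iint_{s<t}\Big)(s-t)^jK_p(s)K_p(t)\,ds\,dt,
$$

$$
B=\sum_{j=1}^{\lfloor (r-p)/2\rfloor}\frac{g^{(p+2j)}(x)}{(2j)!}\,\mu_{2j}\,h^{2j}. \tag{2.2}
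$$

In the smooth case, $S_1=0$.

For even $j$, Holiday and Hart write $\gamma^{(j)}(0)$ for the common value of $\gamma^{(j)}(0\pm)$. Condition (D) counts the two end gaps, as their proof also requires: a design confined to $[0,1/4]$ would say nothing about $x=1/2$.

Their proof has two stages. The first replaces the variance and the mean by the integrals that would arise if each subject were observed continuously (their Lemmas (3.1)–(3.3) and Theorem (3.1)). It uses the Lipschitz condition for the variance and a result quoted from Gasser and Müller (1984) for the mean. The second stage expands these integrals by separate methods (their Lemmas (4.1)–(4.2) and Theorems (4.1)–(4.2)). The variance integral is cut into two triangles, and left and right Taylor series are recombined according to parity. The bias integral is differentiated with respect to $h$.

Among later papers, Benhenni and Rachdi (2006) allow nonstationary errors when $p=0$. The closest is Benhenni and Degras (2014), which gives two-term expansions for local polynomial estimators of derivatives. It allows nonstationary errors, but requires a design generated by a density and at least $nh^2\to\infty$. Berger and Holzmann (2025) obtain near-minimax rates for smooth and rough sample paths. I know of no proof of Theorem (2.1) for all $p$, $q$ and $r$ other than the original one.

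Several ingredients used below are familiar. The GM estimator is well known to be the convolution of a kernel with a step function through the data; see Chu and Marron (1991). Taylor expansion at the design points is the usual way to bound the bias of local polynomial estimators; see Tsybakov (2009, Section 1.6). Expanding $g$ rather than $g^{(p)}$ is also standard. Liu and Houwing-Duistermaat (2018), for example, do so after passing to an integral. Constants involving $|s-t|$ appear in the variance formula of Benhenni and Degras.

The simplification here is to compare the values of $g$ and $\gamma$ on the design directly with their Taylor polynomials off the design. One inequality then controls the discretization and truncation errors together, so the first stage of the original proof disappears. Treating $\gamma$ as a function of distance makes the variance a second instance of the bias calculation, with no cases to separate.

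## 3. Exact Moments for Arbitrary Order p

From now on $0<h\le\min(x,1-x)$. For $s\in[-1,1]$, let $T(s)=x_i$, where $i$ is the first index with $x-hs\in A_i$. Since $A_i\subset[x_{i-1},x_{i+1}]$,

$$
|T(s)-(x-hs)|\le\Delta_n. \tag{3.1}
$$

**Lemma (3.1)** In model (1.1), under (C),

$$
E[g_n^{(p)}(x)]=\frac1{h^p}\int g(T(s))\,K_p(s)\,ds, \tag{3.2}
$$

$$
\operatorname{Var}[g_n^{(p)}(x)]=\frac{\sigma^2}{mh^{2p}}\iint\gamma(|T(s)-T(t)|)\,K_p(s)K_p(t)\,ds\,dt. \tag{3.3}
$$

**Proof:** The substitution $u=x-hs$ turns (1.2) into $h^{-p}\int\bar Y(T(s))K_p(s)\,ds$. This is a finite linear combination of the $\bar Y(x_i)$, which have means $g(x_i)$ and covariances $\sigma^2\gamma(|x_i-x_j|)/m$. ∎

## 4. The MSE Expansion for Arbitrary Order p

The following inequality will be applied to the integrands of (3.2) and (3.3).

**Lemma (4.1)** Let $f$ be bounded on an interval $J\subset[-1,1]$ containing 0. Suppose $f$ is $k\ge1$ times differentiable at 0 (one-sidedly, if 0 is an endpoint), and let $P$ be its Taylor polynomial of order $k$ there. There are a constant $L$ and a function $\varepsilon(h)=o(h^k)$, depending only on $f$ and $k$, such that

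$$
|f(y)-P(z)|\le\varepsilon(h)+L\Delta
$$

whenever $y\in J$, $|z|\le2h\le1$, and $|y-z|\le\Delta$.

**Proof:** Let $R=f-P$. By Taylor's theorem with Peano's remainder, $R(y)=o(|y|^k)$. Hence

$$
\varepsilon(h):=\sup\{|R(y)|:y\in J,\ |y|\le3h\}=o(h^k).
$$

Since $R$ is bounded and $k\ge1$, there is also a constant $L_1$ with $|R(y)|\le L_1|y|$ on $J$.

If $\Delta\le h$, then $|y|\le3h$ and $|R(y)|\le\varepsilon(h)$. If $\Delta>h$, then $|y|\le3\Delta$ and $|R(y)|\le3L_1\Delta$. It remains to add $|P(y)-P(z)|\le\Delta\max_{[-1,1]}|P'|$. ∎

The variance will be expressed through the constants

$$
M(j,p)=\iint|s-t|^jK_p(s)K_p(t)\,ds\,dt.
$$

**Theorem (4.1)** Fix $x\in(0,1)$ and integers $p\ge0$, $q\ge0$, $r\ge p+2$. In model (1.1), assume (C), (D), and

- **(A\*)** the restriction of the correlation function $\gamma$ to $[0,1]$ is $q+1$ times differentiable at 0, with derivatives $\gamma^{(j)}(0+)$;
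- **(B\*)** $g$ is bounded on $[0,1]$ and $r$ times differentiable at $x$.

Then, as $h\to0$, with $B$ given by (2.2),

$$
\operatorname{Bias}[g_n^{(p)}(x)]=B+o(h^{r-p})+O\Big(\frac1{nh^p}\Big), \tag{4.1}
$$

$$
\operatorname{Var}[g_n^{(p)}(x)]=\frac{\sigma^2}m\Big[\sum_{j=0}^{q+1}\frac{\gamma^{(j)}(0+)}{j!}M(j,p)\,h^{j-2p}+o(h^{q+1-2p})\Big]+O\Big(\frac1{mnh^{2p}}\Big). \tag{4.2}
$$

The $o$-terms are uniform in $m$ and $n$, and the $O$-constants do not depend on $m$, $n$ or $h$.

**Proof:** Let $P$ and $Q$ be the Taylor polynomials

$$
P(y)=\sum_{j=0}^r\frac{g^{(j)}(x)}{j!}y^j,\qquad Q(y)=\sum_{j=0}^{q+1}\frac{\gamma^{(j)}(0+)}{j!}y^j.
$$

By (3.1), $T(s)-x$ is within $\Delta_n$ of $-hs$, and $|T(s)-T(t)|$ is within $2\Delta_n$ of $h|s-t|$. Apply Lemma (4.1) to $g(x+\cdot)$ on $[-x,1-x]$ and to $\gamma$ on $[0,1]$. With (D), this gives

$$
g(T(s))=P(-hs)+o(h^r)+O(1/n), \tag{4.3}
$$

$$
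\gamma(|T(s)-T(t)|)=Q(h|s-t|)+o(h^{q+1})+O(1/n). \tag{4.4}
$$

The remainders have the uniformity claimed in the theorem, and they are also uniform in $s,t\in[-1,1]$.

Since $K_p$ is bounded, inserting (4.4) in (3.3) proves (4.2).

Inserting (4.3) in (3.2) gives the remainders in (4.1) and the main term

$$
\frac1{h^p}\int P(-hs)K_p(s)\,ds=\int P^{(p)}(-hs)K(s)\,ds=\sum_{j=0}^{r-p}\frac{g^{(p+j)}(x)}{j!}(-h)^j\mu_j=g^{(p)}(x)+B.
$$

The first equality is $p$ integrations by parts: for $j<p$, the function $K_j$ has a bounded derivative, hence is absolutely continuous, and it vanishes at $\pm1$. The last equality holds because $\mu_0=1$ and the odd moments of $K$ are zero. This proves (4.1). ∎

Theorem (2.1) follows by matching hypotheses and notation.

**Proof of Theorem (2.1):** Condition (B) implies (B\*), and either case of (A) implies (A\*). The latter remains true if $\gamma^{(j)}(0+)$ in (A) is read as a limit from the right, since the mean value theorem identifies these limits successively with the right-hand derivatives at 0.

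By definition, $M(j,p)=C(j,p)$ for even $j$ and $M(j,p)=D(j,p)$ for odd $j$. The sum in (4.2) is therefore $S_0+S_1$, and adding the square of (4.1) to (4.2) gives (2.1). In the smooth case, the odd derivatives of the even function $\gamma$ vanish at 0, so $S_1=0$. ∎

## 5. Explicit Constants for Orders p = 1 and p = 2

This section is not needed for the proof above. It evaluates the constants in the two cases that Holiday and Hart examine in detail.

**Lemma (5.1)** Under (C), $M(0,0)=1$. If $p\ge1$, then

$$
M(0,p)=0,\qquad M(1,p)=-2\int K_{p-1}^2,\qquad M(j,p)=-j(j-1)\,M(j-2,p-1)\quad(j\ge2).
$$

**Proof:** The values for $j=0$ follow from $M(0,p)=(\int K_p)^2$. For $j=1$, integration by parts in $s$ gives

$$
M(1,p)=-\int K_{p-1}(s)\Big[\int\operatorname{sgn}(s-t)K_p(t)\,dt\Big]ds,
$$

and the inner integral is $2K_{p-1}(s)$. For $j\ge2$, integrate by parts once in each variable and use $\partial_s\partial_t|s-t|^j=-j(j-1)|s-t|^{j-2}$. ∎

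**Theorem (5.1)** Suppose the conditions of Theorem (4.1) hold with $r=p+2$.

(a) If $p=1$ and $q=1$, then

$$
\operatorname{Var}[g_n^{(1)}(x)]=\frac{\sigma^2}m\Big[-\frac{2\gamma^{(1)}(0+)}h\int K^2-\gamma^{(2)}(0+)+o(1)\Big]+O\Big(\frac1{mnh^2}\Big).
$$

(b) If $p=2$ and $q=3$, then

$$
\operatorname{Var}[g_n^{(2)}(x)]=\frac{\sigma^2}m\Big[-\frac{2\gamma^{(1)}(0+)}{h^3}\int K_1^2+\frac{2\gamma^{(3)}(0+)}h\int K^2+\gamma^{(4)}(0+)+o(1)\Big]+O\Big(\frac1{mnh^4}\Big).
$$

In both cases the bias is $\tfrac12\mu_2\,g^{(p+2)}(x)h^2+o(h^2)+O(1/(nh^p))$.

**Proof:** By Lemma (5.1), the values of $M(j,1)$ for $j=0,1,2$ are $0$, $-2\int K^2$, $-2$. The values of $M(j,2)$ for $j=0,\dots,4$ are $0$, $-2\int K_1^2$, $0$, $12\int K^2$, $24$. Substitute these in (4.2). The bias is (4.1). ∎

For the Epanechnikov kernel, $\int K^2=3/5$, which recovers the value $D(1,1)=-6/5$ given by Holiday and Hart. They also discuss the possibility that $D(1,1)=0$ when $p=1$, or $D(1,2)=0$ when $p=2$. By Lemma (5.1), either equality would force $K\equiv0$. Thus, when $\gamma^{(1)}(0+)\ne0$, no kernel satisfying (C) removes the leading variance term in (a) or (b).

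## REFERENCES

Benhenni, K., and Degras, D. (2014), "Local Polynomial Estimation of the Mean Function and Its Derivatives Based on Functional Data and Regular Designs," *ESAIM: Probability and Statistics*, 18. Cited from the preprint "Local Polynomial Regression Based on Functional Data," arXiv:1107.4058.

Benhenni, K., and Rachdi, M. (2006), "Non-parametric Estimation of the Average Growth Curve with a General Non-stationary Error Process," *Comptes Rendus Mathématique*, 343, 541–544.

Berger, M., and Holzmann, H. (2025), "Smooth and Rough Paths in Mean Derivative Estimation for Functional Data," arXiv:2503.24066.

Chu, C.-K., and Marron, J. S. (1991), "Choosing a Kernel Regression Estimator," *Statistical Science*, 6, 404–436.

Gasser, T., and Müller, H.-G. (1984), "Estimating Regression Functions and Their Derivatives by the Kernel Method," *Scandinavian Journal of Statistics*, 11, 171–185.

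Hart, J. D., and Wehrly, T. E. (1986), "Kernel Regression Estimation Using Repeated Measurements Data," *Journal of the American Statistical Association*, 81, 1080–1088.

Holiday, D. B., and Hart, J. D. (1987), "Kernel Estimation of the Derivative of the Regression Function Using Repeated-Measurements Data," Technical Report No. 4, Department of Statistics, Texas A&M University.

Liu, H., and Houwing-Duistermaat, J. (2018), "On Trend and Its Derivatives Estimation in Repeated Time Series with Subordinated Long-Range Dependent Errors," arXiv:1803.05411.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.
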